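# FedSweep: Optimal Convergence for Federated Learning with Heterogeneous Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneous Low-Rank Adaptation (LoRA) lets clients with unequal resources fine-tune a common model. For this setting, Peng et al. state an $O(T^{-1/2})$ bound on the squared gradient norm after $T$ rounds, with a constant that depends on truncation errors and grows exponentially in the number $K$ of local steps. We show that this guarantee fails, and that no algorithm can reach stationarity in general unless clients merge updates into their backbones. We then propose **FedSweep**, which merges but keeps the same assumptions, ranks and per-round communication budget. For a $d\times k$ layer and $N$ equally weighted clients, its leading error term is $O((k/(r_H NKT))^{2/3})$, where $r_H$ is the harmonic mean of the ranks. The bound has no truncation term and allows arbitrary data heterogeneity. A lower bound for all randomized LoRA algorithms shows that, for large layers and small target error, its dependence on every parameter is optimal. We also determine the optimal aggregation weights in closed form.

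## I. Introduction

Adapting a foundation model often requires data that its owners cannot pool. Federated Learning (FL) [3] leaves the data with the clients, and LoRA [2] makes their task affordable by replacing a dense weight update with two thin factors. Since clients differ in memory and bandwidth, each is usually given its own rank $r_i$ [4]–[6].

A common way to serve unequal ranks is to send each client a rank-$r_i$ truncation of the server's model. Peng et al. [1] studied the resulting bias and proposed FedHL, which adds the clients' increments to the untruncated model. Their main result [1, Theorem 2] bounds the average of $\mathbb E\|\nabla f(W_t)\|^2$ by $O(T^{-1/2})$. With equal client weights the bound does not improve with $N$, and it multiplies the truncation errors by at least $4^K$. Later methods reach the rate $T^{-1/2}$ without truncation [13], [14]. To our knowledge, the best possible rate and its dependence on the ranks have remained unknown.

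We determine both. Our contributions are the following.

- We give a counterexample to [1, Theorem 2], and show that every algorithm with a frozen backbone has an error floor (Theorem 1).
- We propose FedSweep and prove a $T^{-2/3}$ rate with linear speedup in $N$ and $K$. It needs neither a truncation bound nor a heterogeneity bound (Theorem 2).
- We find the best aggregation weights: the data weights, clipped to a band that scales with each client's rank (Theorem 3).
- We prove a matching lower bound for every rank profile and every set of data weights. It holds even when communication is unlimited (Theorem 4).

Section II reviews earlier work and Section III fixes the model. Section IV presents the counterexample and the algorithm, Section V states the results, and Section VI concludes. The proofs are in Sections VII–X. Table I collects the notation.

**Table I. Main notation.**

| Symbol | Meaning |
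|---|---|
| $W\in\mathbb R^{d\times k}$, $k\le d$ | Update to the pre-trained layer |
| $r_i$, $n_i=\lceil k/r_i\rceil$ | Rank and sweep length of client $i$ |
| $p_i$, $a_i$ | Data weight and aggregation weight |
| $\tau(a)=\sum_i a_in_i$ | Mean sweep length |
| $V(a)=\sum_i a_i^2n_i$ | Variance factor |
| $\bar N=(\sum_i n_i\cdot\sum_i n_i^{-1})^{1/2}$ | Equals $N$ when all ranks agree |
| $\Delta$ | Upper bound on $f(0)-\inf f$ |

## II. Related Works

### A. Convergence of Low-Rank Adaptation

RAC-LoRA [7] fixes one random factor, trains the other and merges their product. With exact gradients it reaches $\mathbb E\|\nabla f\|^2\le\epsilon^2$ in $O((k/r)L\Delta/\epsilon^2)$ steps. Bernoulli-LoRA [8] adds variance-reduced and compressed federated variants for a common rank. Without merging, Wang et al. [9] obtain $O(\epsilon^{-6})$ stochastic complexity for stationarity in the factors. We take merging from [6], [7], and the use of one fixed factor from [7].

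### B. LoRA for Federated Learning

HetLoRA [4], FlexLoRA [5] and FedHL [1] rely on truncation, and truncation terms also appear in the recent analyses of SeFoRA [11] and FedPA-LoRA [12]. FSLoRA [10] instead optimizes a sketched objective in the factors.

The closest results concern the full gradient. Fed-RAC-LoRA [7] has rate $O(T^{-1/2})$, and SSF [13] has rate $\tilde O(1/T+1/\sqrt{NKT})$, both with a common rank. FedRaDA [14] gives clients unequal numbers of directions and has rate $O(T^{-1/2})$. SPRA-LoRA [15] allows unequal ranks, has clients download the updated model each round, and is analyzed as FedAvg with noisier gradients.

### C. Variance Reduction and Lower Bounds

Our estimator is STORM [16], whose exponent $2/3$ is known in full-parameter FL [17]. A low-rank client resembles a slow worker, and we borrow the table of stale client gradients from asynchronous methods such as [19]. Tyurin and Richtárik [18] found that different means of the worker speeds govern identical and heterogeneous data. Rennala MVR [20] adds variance reduction for identical data.

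Our lower bound follows the chain principle of Carmon et al. [21]. Arjevani et al. [22] proved an $\Omega(\epsilon^{-3})$ bound for full gradients under mean-square smoothness. That result does not involve ranks, and it does not cover the samplewise smoothness assumed in [1]. Recent zeroth-order lower bounds [23], [24] multiply a dimension cost by an accuracy cost, as ours does, but concern function-value queries. Our construction must also withstand two-sided gradient sketches, reused samples and unequal clients.

## III. Preliminaries

### A. Low-Rank Adaptation

The fine-tuned layer is $\Theta_0+W$ with $W\in\mathbb R^{d\times k}$. After transposing we may assume $k\le d$. Norms are Frobenius or Euclidean unless marked otherwise.

A client of rank $r\le k$ represents $W=M+BA$, where $B\in\mathbb R^{d\times r}$ and $A\in\mathbb R^{r\times k}$ form the adapter and $M$ has been merged into the backbone. One forward and backward pass on a sample $\xi$ gives the loss and the two factor gradients,
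$$
\ell(W;\xi),\qquad \nabla\ell(W;\xi)A^\top,\qquad B^\top\nabla\ell(W;\xi). \tag{1}
$$
We call (1) a *rank-$r$ query*.

### B. Federated Learning

The objective is $f=\sum_{i=1}^Np_if_i$, where $p$ is a probability vector and $f_i(W)=\mathbb E_{\xi\sim\mathcal D_i}\ell(W;\xi)$. We assume $f(0)-\inf f\le\Delta$.

A *$T$-round LoRA algorithm* is any randomized procedure in which client $i$ makes at most $K$ rank-$r_i$ queries in each of $T\ge1$ rounds. Each query uses a fresh sample from $\mathcal D_i$ or one that the client drew before. Queries are the only access to the losses and the samples. Every query, and the output $\hat W$, may depend on all earlier answers of all clients. The algorithm has a *frozen backbone* if $M=0$ in every query, as in [1], [4], [5].

## IV. Federated Learning with Heterogeneous LoRA

### A. Truncation Can Stop Training

FedHL starts client $i$ from the best rank-$r_i$ approximation $W_t^{r_i}$ of $W_t$. If local training ends at $W_{t+1}^i$, the server sets $W_{t+1}=W_t+\sum_ip_i(W_{t+1}^i-W_t^{r_i})$.

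Take one client of rank one, exact gradients, and
$$
f(W)=\tfrac12\|W-\mathrm{diag}(2,0)\|^2,\qquad W_0=\mathrm{diag}(2,1).
$$
The truncation of $W_0$ minimizes $f$, so the client does not move and $W_t=W_0$ for all $t$. The truncation error and $\|\nabla f(W_t)\|^2$ both equal $1$ forever, whereas the bound of [1, Theorem 2] tends to zero. The proof in [1] discards the term $\frac12\mathbb E\|\nabla f(V_{t+1})\|^2$ in its Lemma 1, and this term need not be small. Theorem 1 below shows that no other aggregation rule repairs the problem.

### B. The Proposed FedSweep

**1) Sweeping the columns.** Split the $k$ columns into $n_i$ groups of size at most $r_i$. Let $A_{i,b}\in\{0,1\}^{r_i\times k}$ select group $b$, so that $\sum_bA_{i,b}^\top A_{i,b}=I_k$. A *sweep* takes $n_i$ rounds and is of one of two kinds.

- *Download of $Z$.* In round $b$ the server sends $B=(Z-M_i)A_{i,b}^\top$, and the client merges $BA_{i,b}$. At the end its merged matrix $M_i$ equals $Z$.
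- *Gradient on a batch $S$ of $K$ samples.* In round $b$ the client sets $(B,A)=(0,A_{i,b})$ and uploads its $B$-gradient averaged over $S$. At the end the server knows the batch average $\nabla\ell(M_i;S)$.

A round costs at most $K$ queries and $r_id$ transmitted numbers, which is within the budget of FedHL.

**2) Letting each client keep its own pace.** Client $i$ works in cycles of $P_i=3n_i$ rounds. Cycle $c\ge0$ starts in round $cP_i$ and uses the snapshot $Z_{i,c}=W_{cP_i}$. The server takes a step in every round, using the latest completed cycle of each client.

**3) Reducing variance with one backbone.** Let $S_{i,0},S_{i,1},\dots$ be independent batches of $K$ i.i.d. samples, and put $Z_{i,-1}=W_0$. At the end of cycle $c$ the server computes
$$
h_{i,c}=\nabla\ell(Z_{i,c};S_{i,c})+(1-\beta_i)\big[h_{i,c-1}-\nabla\ell(Z_{i,c-1};S_{i,c})\big]. \tag{2}
$$
For $c=0$ the two gradients coincide. For $c\ge1$ the second was uploaded in the previous cycle and held unused until now. The client therefore never needs two copies of the model.

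**4) The workflow.**

> **Algorithm 1: FedSweep.**
> **Input:** a probability vector $a$, parameters $\eta,\beta$, and a horizon $T$. Set $W_0=0$ and $\beta_i=\min\{1,\beta P_i\}$.
>
> **Warm-up ($T$ rounds).** Client $i$ performs $\lfloor T/n_i\rfloor$ gradient sweeps at $W_0$ on fresh batches. Their average is $h_{i,-1}$.
>
> **Training (rounds $t=0,\dots,T-1$).**
> - In cycle $c$, client $i$ downloads $Z_{i,c}$ and then performs gradient sweeps on $S_{i,c}$ and $S_{i,c+1}$. The server then applies (2).
> - In round $t$, with $c_i(t)=\lfloor t/P_i\rfloor-1$, the server sets $g_t=\sum_ia_ih_{i,c_i(t)}$ and $W_{t+1}=W_t-\eta g_t$.
>
> **Output:** $\hat W$ drawn uniformly from $W_0,\dots,W_{T-1}$.

## V. Convergence Analysis

We use the three assumptions of [1], with the third made optional.

**Assumption 1.** For every $\xi$, the gradient $\nabla\ell(\cdot;\xi)$ is $L$-Lipschitz.

**Assumption 2.** For all $i$ and $W$, with $\xi\sim\mathcal D_i$, we have $\mathbb E\nabla\ell(W;\xi)=\nabla f_i(W)$ and $\mathbb E\|\nabla\ell(W;\xi)-\nabla f_i(W)\|^2\le\sigma_l^2$.

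**Assumption 3.** For all $i$ and $W$, $\|\nabla f_i(W)-\nabla f(W)\|\le\sigma_g$. We allow $\sigma_g=\infty$, with the convention $\infty\cdot0=0$.

We begin with the existing frozen-backbone methods.

**Theorem 1.** *Let $r=\max_ir_i<k$. For every frozen-backbone algorithm and every $T$, there is a strongly convex problem satisfying Assumptions 1–3 with $\sigma_l=\sigma_g=0$ on which*
$$
\mathbb E\|\nabla f(\hat W)\|^2\ge c\,(1-r/k)L\Delta .
$$
*Here $c>0$ is a universal constant. The proof is in Section VIII.*

*Remark 1.* The starting point already satisfies $\|\nabla f(0)\|^2\le2L\Delta$. For $r\le k/2$, frozen-backbone training thus gains only a constant factor in the worst case. Merging is necessary for the kind of guarantee sought in [1].

**Theorem 2.** *Let Assumptions 1–3 hold and let $T\ge3\max_in_i$. Write $\tau=\tau(a)$ and $\nu=V(a)/K$, and set*
$$
\beta=\max\Big\{\frac1T,\Big(\frac{L\Delta}{\sigma_l^2\sqrt\nu\,T}\Big)^{2/3}\Big\},\qquad \eta=\frac1{L\big(11\tau+5\sqrt{\nu/\beta}\big)},
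$$
*with $\beta=\infty$ if $\sigma_l=0$. Then FedSweep uses $2T$ rounds and satisfies*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(W_t)\|^2\le
37\Big(\frac{L\Delta\sigma_lV(a)}{KT}\Big)^{2/3}+\frac{22L\Delta\tau(a)}{T}+\frac{27\sigma_l^2V(a)}{KT}+3\sigma_g^2\|a-p\|_1^2. \tag{3}
$$
*The proof is in Section VII.*

*Remark 2.* For $a=p$ the last term vanishes and Assumption 3 is not needed. If also $p_i=1/N$, put $r_H=N/\sum_ir_i^{-1}$. Then (3) is
$$
O\Big(\Big(\frac{k}{r_H}\cdot\frac{L\Delta\sigma_l}{NKT}\Big)^{2/3}+\frac k{r_H}\Big(\frac{L\Delta}T+\frac{\sigma_l^2}{NKT}\Big)\Big).
$$
The number of rounds needed for $\mathbb E\|\nabla f\|^2\le\epsilon^2$ therefore drops from order $\epsilon^{-4}$ to order $\epsilon^{-3}$. Table II compares the guarantees. Rates of order $T^{-1/2}$ generally need smoothness only of the $f_i$, whereas the faster rate uses Assumption 1.

**Table II. Guarantees for the squared full gradient.**

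| Method | Unequal client budgets | Leading term |
|---|---|---|
| FedHL [1] | Yes | $T^{-1/2}$ stated; see Section IV-A |
| Fed-RAC-LoRA [7] | No | $T^{-1/2}$ |
| SSF [13] | No | $(NKT)^{-1/2}$ |
| FedRaDA [14] | Yes | $T^{-1/2}$ |
| FedSweep | Yes | $(NKT)^{-2/3}$, with a matching lower bound |

Moving $a$ away from $p$ can reduce $V(a)$ at the price of bias. For $\delta\in[0,\infty]$, let $V^*(\delta)$ be the minimum of $V(a)$ over probability vectors with $\|a-p\|_1\le\delta$.

**Theorem 3.** *Let $a_i^\infty=n_i^{-1}/\sum_jn_j^{-1}$. If $\delta\ge\|a^\infty-p\|_1$, then $a^*=a^\infty$ attains $V^*(\delta)$. Otherwise $V^*(\delta)$ is attained by*
$$
a_i^*=\min\big\{\max\{p_i,\ \theta_-/n_i\},\ \theta_+/n_i\big\},
$$
*where $0\le\theta_-\le\theta_+$ solve $\sum_i(\theta_-/n_i-p_i)_+=\sum_i(p_i-\theta_+/n_i)_+=\delta/2$. In both cases there are numbers $\lambda_i\in[0,\bar N]$ with*
$$
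\sum_ip_i\lambda_i=1,\qquad|\lambda_i-1|\le\frac2\delta,\qquad\sum_i\frac{\lambda_i^2}{n_i}\le\frac1{V^*(\delta)}. \tag{4}
$$
*The proof is in Section IX.*

The numbers $\lambda_i$ tell us how to divide the signal among the clients in a hardest problem. This leads to the lower bound.

**Theorem 4.** *There are universal constants $c\in(0,1]$ and $C_0\ge1$ with the following property. Let $\epsilon>0$ satisfy $\epsilon(\epsilon+\sigma_l)\le cL\Delta$. Put $\kappa=L\Delta/\epsilon^2$ and assume $dk\ge C_0\kappa\log(2NKT\kappa)$. Suppose that either*
$$
\text{(a)}\quad \epsilon\le\frac{\sigma_l}{\bar N}\ \text{ and }\ T\le c\,\frac{L\Delta\sigma_l}{K\epsilon^3}V^*\Big(\frac{C_0\epsilon}{\sigma_g}\Big),
\qquad\text{or}\qquad
\text{(b)}\quad T\le c\,\frac{L\Delta(\epsilon+\sigma_l)}{K\epsilon^3\sum_in_i^{-1}}.
$$
*Then every $T$-round LoRA algorithm has $\mathbb E\|\nabla f(\hat W)\|^2>\epsilon^2$ on some problem satisfying Assumptions 1–3. The proof is in Section X.*

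Let $T^*(\epsilon)$ be the least number of rounds in which some LoRA algorithm guarantees $\mathbb E\|\nabla f(\hat W)\|^2\le\epsilon^2$ on all such problems.

**Corollary 1.** *Let $\epsilon(\epsilon+\sigma_l)\le cL\Delta$, and let $dk$ meet the size condition of Theorem 4 at the lower bounds below. If $\epsilon\le\sigma_l/(K\bar N)$, then for a universal constant $C$,*
$$
c\,\frac{L\Delta\sigma_l}{K\epsilon^3}V^*\Big(\frac{C_0\epsilon}{\sigma_g}\Big)\le T^*(\epsilon)\le C\,\frac{L\Delta\sigma_l}{K\epsilon^3}V^*\Big(\frac{\epsilon}{3\sigma_g}\Big). \tag{5}
$$
*If $N=K=1$, then for every $\sigma_l\ge0$,*
$$
T^*(\epsilon)=\Theta\Big(\frac kr\Big(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma_l}{\epsilon^3}\Big)\Big). \tag{6}
$$
*FedSweep attains both upper bounds.*

*Remark 3.* The two sides of (5) agree up to universal factors in $T$ and $\epsilon$. In this regime, local parameter updates, adaptive subspaces and extra communication cannot improve the order. The size condition involves only the product $dk$, so square layers are covered. Equation (6) also shows that the factor $k/r$ in [7] is unavoidable.

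*Remark 4.* Let $p_i=1/N$. If $\sigma_g=0$, then $V^*\asymp k/\sum_ir_i$, so the *arithmetic* mean rank sets the complexity. For any fixed $\sigma_g>0$, both values of $V^*$ in (5) tend to $V(p)\asymp k/(Nr_H)$ as $\epsilon\to0$, so the *harmonic* mean takes over. These two ends parallel [18], and (5) describes the transition between them. For example, the two cross-silo rank profiles of [1] both have arithmetic mean $16$, but their harmonic means are about $13.4$ and $7.0$.

## VI. Conclusion

Heterogeneous LoRA cannot guarantee stationarity with a frozen backbone. With rank-$r_i$ merges it converges at the rate $T^{-2/3}$, and FedSweep has the optimal dependence on ranks, data weights and local work at small target error.

The results have limits. The learned update is generally not of low rank, the server stores $O(N)$ dense matrices, and all clients participate. The lower bound concerns the queries (1) and needs large layers and datasets. We have not shown that the lower-order term $L\Delta\tau/T$ is optimal when $NK>1$, and we report no experiments.

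## VII. Proofs of Convergence for FedSweep

Put $e_{i,c}=h_{i,c}-\nabla f_i(Z_{i,c})$ and $R=\sum_{t<T}\mathbb E\|W_{t+1}-W_t\|^2$. All second moments are finite, by Assumptions 1–2 and induction. Since $\sum_i(a_i-p_i)=0$,
$$
g_t-\nabla f(W_t)=\underbrace{\sum_ia_ie_{i,c_i(t)}}_{E_t}+\underbrace{\sum_ia_i\big[\nabla f_i(Z_{i,c_i(t)})-\nabla f_i(W_t)\big]}_{D_t}+\sum_i(a_i-p_i)\big[\nabla f_i(W_t)-\nabla f(W_t)\big]. \tag{7}
$$
The last sum has norm at most $\sigma_g\|a-p\|_1$. Two lemmas control the noise $E_t$ and the delay $D_t$.

**Lemma 1.** *If $\sigma_l>0$, then $\sum_{t<T}\mathbb E\|E_t\|^2\le9\nu T\beta\sigma_l^2+6\nu L^2R/\beta$. If $\sigma_l=0$, then $E_t=0$ almost surely.*

*Proof.* Let $\omega_{i,c}(Z)=\nabla\ell(Z;S_{i,c})-\nabla f_i(Z)$. By (2), $e_{i,c}=(1-\beta_i)e_{i,c-1}+\zeta_{i,c}$, where
$$
\zeta_{i,c}=\beta_i\,\omega_{i,c}(Z_{i,c})+(1-\beta_i)\big[\omega_{i,c}(Z_{i,c})-\omega_{i,c}(Z_{i,c-1})\big].
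$$
Reveal the warm-up samples first. Then reveal the batches $S_{i,c}$ in increasing order of $cP_i$, breaking ties by $i$. By induction, $W_t$ depends only on the warm-up and on batches $S_{j,c}$ with $(c+1)P_j<t$. Hence $Z_{i,c}$ and $Z_{i,c-1}$ are determined before $S_{i,c}$ is revealed.

It follows that the $e_{i,-1}$ and the $\zeta_{i,c}$ form a martingale difference sequence, so they are pairwise orthogonal. If $\sigma_l=0$ they all vanish. In general, orthogonality gives
$$
\mathbb E\|E_t\|^2=\sum_ia_i^2\,\mathbb E\|e_{i,c_i(t)}\|^2,\qquad
\mathbb E\|e_{i,c}\|^2\le(1-\beta_i)\mathbb E\|e_{i,c-1}\|^2+\mathbb E\|\zeta_{i,c}\|^2 .
$$
Assumptions 1–2 and $\lfloor T/n_i\rfloor\ge T/P_i$ give
$$
\mathbb E\|e_{i,-1}\|^2\le\frac{P_i\sigma_l^2}{KT},\qquad
\mathbb E\|\zeta_{i,c}\|^2\le\frac{2\beta_i^2\sigma_l^2+2(1-\beta_i)^2L^2\,\mathbb E\|Z_{i,c}-Z_{i,c-1}\|^2}K .
$$
At most $T/P_i$ indices $c\ge0$ are used, and each index $c\ge-1$ is used in at most $P_i$ rounds. By Cauchy–Schwarz, $\sum_c\mathbb E\|Z_{i,c}-Z_{i,c-1}\|^2\le P_iR$. Unrolling the recursion and summing the geometric series yields
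$$
\sum_{t<T}\mathbb E\|e_{i,c_i(t)}\|^2\le\frac{P_i}{\beta_i}\cdot\frac{P_i\sigma_l^2}{KT}+\frac{2T\beta_i\sigma_l^2}K+\frac{2(1-\beta_i)^2P_i^2L^2R}{K\beta_i}.
$$
We have $P_i/\beta_i=\max\{P_i,1/\beta\}\le T\le\beta T^2$ and $\beta_i\le\beta P_i$. Also $(1-\beta_i)^2P_i/\beta_i\le1/\beta$, because either $\beta_i=1$ or $\beta_i=\beta P_i$. The right side is therefore at most
$$
\frac{P_i}K\Big(3T\beta\sigma_l^2+\frac{2L^2R}\beta\Big).
$$
Multiply by $a_i^2$ and use $\sum_ia_i^2P_i/K=3\nu$. ∎

**Lemma 2.** $\sum_{t<T}\mathbb E\|D_t\|^2\le36L^2\tau^2R$.

*Proof.* Put $s_t=\|W_{t+1}-W_t\|$ for $t\ge0$, and $s_t=0$ for $t<0$. The snapshot $Z_{i,c_i(t)}$ is fewer than $2P_i$ rounds old, so
$$
\|D_t\|\le L\sum_ia_i\sum_{j=1}^{2P_i}s_{t-j}.
$$
In the norm $(\sum_{t<T}\mathbb E|\cdot|^2)^{1/2}$, each shifted sequence $(s_{t-j})_t$ has size at most $\sqrt R$. By the triangle inequality, $(\|D_t\|)_t$ has size at most $L\sum_i2a_iP_i\sqrt R=6L\tau\sqrt R$. ∎

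*Proof of Theorem 2.* Smoothness and the identity $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$ give the standard inequality
$$
f(W_{t+1})\le f(W_t)-\frac\eta2\|\nabla f(W_t)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|W_{t+1}-W_t\|^2+\frac\eta2\|g_t-\nabla f(W_t)\|^2 .
$$
Sum over $t$, bound the square of (7) by three times the sum of the three squares, and apply both lemmas. With $x=1/(L\eta)$,
$$
\sum_{t<T}\mathbb E\|\nabla f(W_t)\|^2\le2L\Delta x+27\nu T\beta\sigma_l^2+3T\sigma_g^2\|a-p\|_1^2-\Big[x(x-1)-108\tau^2-\frac{18\nu}\beta\Big]L^2R .
$$
When $\sigma_l=0$, the terms containing $\beta$ are absent. Since $\tau\ge1$, we have $x(x-1)\ge110\tau^2+25\nu/\beta$, so the bracket is nonnegative.

Let $U=(L\Delta\sigma_l\nu/T)^{2/3}$. The choice of $\beta$ gives $L\Delta\sqrt{\nu/\beta}/T\le U$ and $\nu\beta\sigma_l^2\le U+\nu\sigma_l^2/T$. Dividing by $T$ proves (3). ∎

## VIII. Proof of the Error Floor for Frozen-Backbone Algorithms

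Here and in Section X we use the following bump function on a Euclidean space:
$$
\varphi(z)=\sin^2\Big(\frac\pi2\min\{1,(2-4\|z\|)_+\}\Big).
$$
It equals $1$ for $\|z\|\le1/4$ and $0$ for $\|z\|\ge1/2$. Its gradient is a nonpositive multiple of $z$, is Lipschitz with a constant independent of the dimension, and satisfies
$$
\|\nabla\varphi\|^2=16\pi^2\varphi(1-\varphi)\le4\pi^2. \tag{8}
$$

*Proof of Theorem 1.* Let $W^*$ have $k$ singular values equal to $\sqrt{2\Delta/(Lk)}$. By the Eckart–Young theorem, its distance $\varrho$ from the matrices of rank at most $r$ satisfies $\varrho^2=2\Delta(1-r/k)/L$.

Fix a matrix $J$ of norm one. Choose a universal $b\in(0,1/4)$ such that $b\varphi(z)\langle J,z\rangle$ has a $\frac12$-Lipschitz gradient. With $z=(W-W^*)/\varrho$, define
$$
f^\pm(W)=\frac{L\varrho^2}2\Big[\frac12\|z\|^2\pm b\varphi(z)\langle J,z\rangle\Big].
$$
Both functions are $L$-smooth and $(L/4)$-strongly convex, with minimizers at $z=\mp bJ$. Their initial gap is $\Delta/2+L\varrho^2b^2/4\le\Delta$.

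Give all clients the loss $f^+$, or give all clients $f^-$. Every frozen-backbone query has $\|z\|\ge1$, and the two functions agree on $\{\|z\|>1/2\}$. Hence $\hat W$ has the same law in both cases. By strong convexity, every $W$ satisfies
$$
\frac{\|\nabla f^+(W)\|^2+\|\nabla f^-(W)\|^2}2\ge\frac{L^2\varrho^2}{16}\cdot\frac{\|z+bJ\|^2+\|z-bJ\|^2}2\ge\frac{b^2}8\Big(1-\frac rk\Big)L\Delta .
$$
Taking expectations at $\hat W$ proves the claim for one of the two signs. ∎

## IX. Proof of Theorem 3

For every probability vector $a$, Cauchy–Schwarz gives $V(a)\sum_in_i^{-1}\ge1$ and $\tau(a)^2\le V(a)\sum_in_i$. Consequently
$$
\tau(a)\le\bar NV(a),\qquad\sum_in_i\le\bar N^2V(a). \tag{9}
$$
The vector $a^\infty$ attains equality in $V(a)\sum_in_i^{-1}\ge1$. So if $\delta\ge\delta_0:=\|a^\infty-p\|_1$, it is optimal, and $\lambda_i=1$ satisfies (4).

Now let $\delta<\delta_0$ and put $\theta_0=1/\sum_in_i^{-1}$. The two sums defining $\theta_\pm$ are continuous and monotone, and both equal $\delta_0/2$ at $\theta_0$. The first vanishes at $0$ and the second vanishes for large arguments. Hence solutions $0\le\theta_-\le\theta_0\le\theta_+$ exist. Clipping adds mass $\delta/2$ and removes mass $\delta/2$, so $a^*$ is feasible.

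Put $\mu_i=n_ia_i^*\in[\theta_-,\theta_+]$. We have $\mu_i=\theta_-$ where $a_i^*>p_i$, and $\mu_i=\theta_+$ where $a_i^*<p_i$. Therefore
$$
\bar\mu:=\sum_ip_i\mu_i=V(a^*)+(\theta_+-\theta_-)\delta/2 .
$$
Any feasible $a$ satisfies $\sum_i\mu_i(p_i-a_i)\le(\theta_+-\theta_-)\delta/2$. Thus
$$
V(a^*)\le\sum_i\mu_ia_i\le\sqrt{V(a^*)V(a)},
$$
which proves optimality.

Finally, set $\lambda_i=\mu_i/\bar\mu$. Then $\sum_ip_i\lambda_i=1$ and $|\lambda_i-1|\le(\theta_+-\theta_-)/\bar\mu\le2/\delta$. Also $\sum_i\lambda_i^2/n_i=V(a^*)/\bar\mu^2\le1/V(a^*)$. By (9), $\lambda_i\le\tau(a^*)/V(a^*)\le\bar N$. ∎

## X. Proof of Theorem 4

The hard problem is a chain of $m$ stages. Stage $j$ is passed by finding a hidden vector $v_j$. The loss reveals $v_j$ only after a dense hidden vector $u_j$ has been approximately written into a register $y$. This register occupies at least half of the matrix and is reused at every stage, so the cost of learning a dense matrix from low-rank queries is paid $m$ times.

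### A. The Hard Function

Put $q=\lfloor dk/(2m)\rfloor$ and $D=dk-mq\ge dk/2$. Split the matrix entries as $z=(y,x_1,\dots,x_m)$, with $y\in\mathbb R^D$ and $x_j\in\mathbb R^q$. Fix unit vectors $v_j\in\mathbb R^q$ and vectors $u_j\in\mathbb R^D$ with $\|u_j\|\le2$. Define
$$
\varphi_j=\varphi(x_j-v_j),\qquad\Gamma_j=\prod_{l<j}\varphi_l,\qquad G_j=(1-\varphi_j)\Gamma_j .
$$
In independent trials with success probabilities $\varphi_l$, the number $G_j$ is the probability that the first failure occurs at $j$. In particular $\sum_jG_j\le1$.

**Lemma 3.** *If $|c_j|\le b$, then $\Phi=\sum_jc_jG_j$, viewed as a polynomial in the $\varphi_l$, satisfies $|\partial\Phi/\partial\varphi_l|\le2b$. If functions $H_j(z)$ have values, gradient norms and gradient Lipschitz constants bounded by $b$, then $\sum_jG_jH_j$ has gradient norm and gradient Lipschitz constant at most $Cb$, for a universal $C$.*

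*Proof.* Take $b=1$. All gradients involved are locally Lipschitz, so it suffices to bound Hessians almost everywhere. We have
$$
\frac{\partial\Phi}{\partial\varphi_h}=\Gamma_h\Big[-c_h+\sum_{j>h}c_j(1-\varphi_j)\prod_{h<g<j}\varphi_g\Big].
$$
The bracket has absolute value at most $2$ and does not involve $\varphi_1,\dots,\varphi_h$. This proves the first claim. With (8) it also gives $\|\nabla\Phi\|^2\le64\pi^2\sum_hG_h\le64\pi^2$.

The diagonal blocks of $\nabla^2\Phi$ are $(\partial\Phi/\partial\varphi_h)\nabla^2\varphi_h$, so the block-diagonal part has universally bounded operator norm. By (8), the block $(l,h)$ with $l<h$ has squared Frobenius norm at most
$$
4(16\pi^2)^2(1-\varphi_l)(1-\varphi_h)\prod_{g<h,\ g\ne l}\varphi_g .
$$
Apart from the constant, this is the probability that the first two failures occur at $l$ and $h$. These probabilities sum to at most one. Hence $\nabla^2\Phi$ has universally bounded operator norm.

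Choosing the $c_j$ to be signs shows that $\sum_j|\partial_eG_j|$ and $\sum_j|\partial_e^2G_j|$ are universally bounded for every unit direction $e$. The product rule now gives the second claim. ∎

Fix a smooth function $\rho_0$ with $\rho_0(t)=t$ on $[0,4]$, $0\le\rho_0'\le1$, and $\rho_0=5$ on $[6,\infty)$. Let $\rho(y)=\rho_0(\|y\|)y/\|y\|$, with $\rho(0)=0$. Then $\|\rho\|\le5$, the Jacobian $\rho'$ has operator norm at most one, and the second derivative is universally bounded.

Put $\psi_j=\exp(-\|x_j-v_j\|^2/2)$. For $w=(w_1,\dots,w_m)$ with $w_j\in\mathbb R^D$, define
$$
F(z;w)=\frac12\|y\|^2+\sum_{j=1}^m\Big[\frac12(\|x_j\|-1)_+^2-23\varphi_j\Big]-\sum_{j=1}^mG_j\Big[\langle w_j,\rho(y)\rangle+\varphi(y-u_j)\psi_j\Big]. \tag{10}
$$
This function is affine in $w$. Write $F(z)=F(z;u)$.

**Lemma 4.** *For a universal $C_1\ge1$:*

1. *$\nabla F(\cdot;w)$ is $C_1(1+\max_j\|w_j\|)$-Lipschitz, and $\|\nabla F(z;w)-\nabla F(z;w')\|\le C_1\max_j\|w_j-w_j'\|$.*
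2. *$F(0)-\inf F\le34m$.*
3. *If $\varphi_m=0$, then $\|\nabla F(z)\|\ge1/50$.*

*Proof.* The first sum in (10) is separable, and its terms are uniformly smooth. Applying Lemma 3 to the second sum, and to its difference at $w$ and $w'$, proves part 1.

For $w=u$, each bracket in the second sum has absolute value at most $11$. Thus $F\ge-23m-11$. Since $F(0)\le0$, part 2 follows.

For part 3, let $t_l=\|x_l-v_l\|$. By Lemma 3, the coefficient of $-\nabla\varphi_l$ in $\nabla_{x_l}F$ is at least $23-22=1$. For $t_l>0$, take the inner product with $(x_l-v_l)/t_l$. Using $\langle x_l,x_l-v_l\rangle\ge\|x_l\|(\|x_l\|-1)$ and $\|x_l\|-1\ge t_l-2$, we obtain
$$
\|\nabla_{x_l}F\|\ge\frac{(t_l-2)_+^2}{t_l}+\|\nabla\varphi_l\|+G_l\,\varphi(y-u_l)\,t_le^{-t_l^2/2}. \tag{11}
$$
The bound $\|\nabla_{x_l}F\|\ge\|\nabla\varphi_l\|$ holds trivially when $t_l=0$.

Suppose that $\|\nabla F\|<1/50$. By (8) and (11),
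$$
\sum_l\min\{\varphi_l,1-\varphi_l\}\le2\sum_l\varphi_l(1-\varphi_l)<0.01 .
$$
Let $j$ be the first index with $\varphi_j\le1/2$. It exists because $\varphi_m=0$. Then $G_j\ge0.99$, so $\bar u=\sum_lG_lu_l$ satisfies $\|\bar u\|\le2$ and $\|\bar u-u_j\|\le0.04$. Now
$$
\nabla_yF=y-\rho'(y)^\top\bar u-\sum_lG_l\psi_l\nabla\varphi(y-u_l).
$$
If $\|y\|>4$, the last sum vanishes and $\|\nabla_yF\|\ge2$. Hence $\|y\|\le4$ and $\rho'(y)=I$.

If $\|y-u_j\|>1/4$, take the inner product with the unit vector along $y-u_j$. The term $l=j$ contributes a nonnegative amount, so the result is at least $1/4-0.04-0.02\pi>1/50$. Hence $\|y-u_j\|\le1/4$ and $\varphi(y-u_j)=1$.

Finally, $t_j>1/4$. If $t_j\le3$, the last term of (11) is at least $0.99\cdot3e^{-9/2}>1/50$. If $t_j>3$, the first term exceeds $1/3$. Both cases contradict our supposition. ∎

### B. What Low-Rank Queries Reveal

Fix $\lambda_1,\dots,\lambda_N\ge0$ and $s\ge0$. Draw independently $v_j$ uniform on the unit sphere and $u_j\sim\mathcal N(0,I_D/D)$. A sample of client $i$ is
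$$
w=(\lambda_iu_j+\xi_j)_{j\le m},\qquad\xi_j\sim\mathcal N(0,s^2I_D/D)\ \text{independently},
$$
and its loss is $F(\cdot;w)$. To keep everything bounded, replace $u_j$ by $0$ if $\|u_j\|>2$, and replace $\xi_j$ by $0$ if $\|\xi_j\|>2s$. The noise remains symmetric. By Gaussian concentration, each replacement has probability at most $e^{-D/2}$.

Put $Q=NKT+1$. Define the *cost* of a query by client $i$ as
$$
\chi_i=\frac{\lambda_i^2}{n_i(\lambda_i^2+s^2)},
$$
with $\chi_i=0$ if $\lambda_i=0$.

**Lemma 5.** *Suppose that $KT\sum_i\chi_i<m/24$ and $q\ge25\log(12Qm)$. Then the output of any $T$-round LoRA algorithm has $\varphi_m=0$ with probability at least $3/4$.*

*Proof.* Draw $KT$ samples for each client in advance. Order the queries in time, and treat the output as a last query of cost zero. We first analyze a surrogate run, which uses the Gaussian vectors without the replacements above.

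*The surrogate run.* Divide the queries into phases. A phase ends immediately after the query that brings its total cost to at least $1/24$. By hypothesis, phase $m$ is never completed.

In phase $j$, answer queries using the function $F^{(j)}$ obtained from (10) by replacing $\varphi_j,\dots,\varphi_m$ and $\varphi(y-u_j)$ with zero. This function is $-\Gamma_j\langle w_j,\rho(y)\rangle$ plus terms whose only hidden vectors have index less than $j$.

Call a query in phase $j$ *good* if $\|y-u_j\|>1/2$ and $\|x_l-v_l\|>1/2$ for all $l\ge j$. In a neighborhood of a good query, $F^{(j)}(\cdot;w)=F(\cdot;w)$.

*The vectors $v_l$.* The surrogate run through phase $j$ is independent of $v_j,\dots,v_m$. For fixed $x$, the inequality $\|x-v_l\|\le1/2$ forces $x\ne0$ and $\langle v_l,x/\|x\|\rangle\ge\sqrt3/2$. The spherical cap bound states that $\Pr(\langle v_l,e\rangle\ge t)\le e^{-qt^2/2}$ for a unit vector $e$ and $0\le t<1$ [25]. So this event has probability at most $e^{-3q/8}$.

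*The vector $u_j$.* Condition on the algorithm's randomness, on $(u_l,v_l)_{l<j}$, and on the components $(\xi_l)_{l<j}$ of all samples. This determines the earlier phases and leaves $u_j$ with its prior law. During phase $j$, each scalar in an answer (1) is a known affine function of the component $w_j$ of the queried sample. A query by client $i$ returns
$$
1+r_i(d+k)\le3r_id\le12D/n_i
$$
such scalars, since $d\le2D/k$ and $n_i\le2k/r_i$.

Process these scalars one at a time. Orthogonalize each measurement direction against those already used on the same sample, and discard it if nothing remains. A remaining measurement has the form $\lambda_i\langle e,u_j\rangle+\langle e,\xi_j\rangle$, where the unit vector $e$ is determined by the past. Given $u_j$ and the past, only components of this sample's $\xi_j$ orthogonal to $e$ have been exposed. Thus $\langle e,\xi_j\rangle$ is an independent $\mathcal N(0,s^2/D)$ variable, even when the sample is reused.

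By induction, the conditional law of $u_j$ is Gaussian. Write its covariance as $\Sigma/D$. Initially $\Sigma=I$, and a measurement changes it by
$$
\Sigma\ \leftarrow\ \Sigma-\frac{\lambda_i^2\,\Sigma ee^\top\Sigma}{\lambda_i^2\,e^\top\Sigma e+s^2},
$$
with no change if the denominator is zero. Since $0\preceq\Sigma\preceq I$, we have $\|\Sigma e\|^2\le e^\top\Sigma e\le1$. The trace therefore falls by at most $n_i\chi_i$ per scalar, and by at most $12D\chi_i$ per query.

Every query of phase $j$ is chosen while the cost of that phase is below $1/24$. At that moment $\operatorname{tr}\Sigma\ge D/2$. Markov's inequality, the Gaussian integral, and the bound $1+t\ge2^t$ on $[0,1]$ give, conditionally on the past,
$$
\Pr\big(\|y-u_j\|\le\tfrac12\big)\le e^{D/8}\,\mathbb Ee^{-D\|y-u_j\|^2/2}\le e^{D/8}\det(I+\Sigma)^{-1/2}\le e^{D/8}2^{-D/4}\le e^{-D/25}.
$$

*Return to the true run.* There are at most $Q$ queries and $Qm$ Gaussian vectors. Since $D\ge q$, the probability that some surrogate query is not good, or that some vector is replaced, is at most
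$$
Q\big(me^{-3q/8}+e^{-D/25}\big)+Qme^{-D/2}\le3Qme^{-q/25}\le\tfrac14 .
$$
Outside this event the two runs coincide, by induction on the queries. The output is then good in some phase $j\le m$, so $\varphi_m=0$. ∎

### C. Choice of Parameters

*Proof of Theorem 4.* Let $C_0=400C_1$. In case (a), take $\lambda$ from Theorem 3 with $\delta=C_0\epsilon/\sigma_g$. In case (b), take $\lambda_i=1$. Set
$$
\gamma=100\epsilon,\qquad s=\frac{\sigma_l}{2C_1\gamma},\qquad\Lambda=\frac L{4C_1(1+\sigma_l/\epsilon)},\qquad m=\Big\lfloor\frac{\Lambda\Delta}{34\gamma^2}\Big\rfloor,
$$
and use the samples above with the loss
$$
\ell(W;w)=\frac{\gamma^2}\Lambda F\Big(\frac{\Lambda W}\gamma;w\Big).
$$
Queries to $\ell$ and to $F$ are equivalent under this known rescaling. For small enough $c$, we have $1\le m\le\kappa$ and $m\asymp L\Delta/(\epsilon(\epsilon+\sigma_l))$. Here $\asymp$ and $\gtrsim$ hide universal factors that do not depend on $c$.

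Because $F$ is affine in $w$ and $\sum_ip_i\lambda_i=1$, we have $f_i=\ell(\cdot;\lambda_iu)$ and $f=\ell(\cdot;u)$. Lemma 4 verifies the hypotheses for every realization.

- Each sample loss has smoothness constant at most $\Lambda C_1(1+2\max_i\lambda_i+2s)\le L$. Here we use $s\le\sigma_l/\epsilon$ and, in case (a), $\lambda_i\le\bar N\le\sigma_l/\epsilon$.
- Each sample of client $i$ satisfies $\|\nabla\ell-\nabla f_i\|\le2C_1\gamma s=\sigma_l$.
- We have $\|\nabla f_i-\nabla f\|\le2C_1\gamma|\lambda_i-1|\le\sigma_g$. This follows from (4) in case (a) and is trivial in case (b).
- The initial gap is at most $34m\gamma^2/\Lambda\le\Delta$.

The size condition gives $q\ge\lfloor200\log(2NKT\kappa)\rfloor\ge25\log(12Qm)$.

In case (a), (4) gives $\sum_i\chi_i\le1/(s^2V^*(\delta))$, and $\epsilon\le\sigma_l$. In case (b), $\sum_i\chi_i=\sum_in_i^{-1}/(1+s^2)$. In the two cases, respectively,
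$$
\frac m{K\sum_i\chi_i}\gtrsim\frac{L\Delta\sigma_lV^*(\delta)}{K\epsilon^3},\qquad\frac m{K\sum_i\chi_i}\gtrsim\frac{L\Delta(\epsilon+\sigma_l)}{K\epsilon^3\sum_in_i^{-1}} .
$$
For small enough $c$, Lemma 5 therefore applies. By Lemma 4, $\|\nabla f(\hat W)\|\ge\gamma/50=2\epsilon$ with probability at least $3/4$. Hence some realization of $(u,v)$ has $\mathbb E\|\nabla f(\hat W)\|^2\ge3\epsilon^2$. ∎

*Remark 5.* The distributions may be taken uniform on finite datasets, as in [1]. Give each client $2Q^2$ independent noise draws together with their negatives. The means and all samplewise bounds are unchanged. With probability at least $3/4$ no pair is drawn twice, and conditionally on this event the draws have the law used above. The expected squared gradient is then at least $(3/4)^2\cdot4\epsilon^2>\epsilon^2$.

*Proof of Corollary 1.* The lower bounds are parts (a) and (b) of Theorem 4.

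For the upper bound in (5), use $a^*$ with $\delta=\epsilon/(3\sigma_g)$ and take $T=\lceil C'L\Delta\sigma_lV(a^*)/(K\epsilon^3)\rceil$. Both $\sigma_l/(K\epsilon)$ and $L\Delta/\epsilon^2$ are at least $\bar N$. By (9), $T\ge C'\sum_in_i$, so Theorem 2 applies when $C'\ge3$. Using (9) again, the four terms of (3) are at most
$$
\frac{37\epsilon^2}{C'^{2/3}},\qquad\frac{22\epsilon^2}{C'},\qquad\frac{27\epsilon^2}{C'},\qquad\frac{\epsilon^2}3 .
$$
Their sum is below $\epsilon^2$ for $C'=1000$.

For (6), we have $\tau=V=n_1$. Take $T=\lceil C'n_1L\Delta(\epsilon+\sigma_l)/\epsilon^3\rceil\ge3n_1$. The first three terms of (3) obey the same bounds, and the fourth is zero. ∎
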